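# MINIMAX RATES AND ADAPTIVE BAYESIAN ESTIMATION OF CONDITIONAL DISCRETE-CONTINUOUS DISTRIBUTIONS: THE COVARIATE DISTRIBUTION MATTERS

Claude

*Autonomous unpublished manuscript*

We study estimation of a conditional distribution when some responses and covariates are rounded versions of continuous latent variables. Norets and Pelenis (2022b) state an optimal rate for this problem that does not involve the smoothness of the latent covariate density. We show that, in general, no estimator attains that rate. We then determine the minimax rate, up to a log factor, for all dimensions, all numbers of support points, and all anisotropic smoothness levels of the latent conditional and covariate densities. The rate contains two new terms, one of which has the form of a low-rank matrix estimation rate. A single posterior attains it adaptively. Its prior depends on the observed covariates, and we prove that data-independent priors on the conditional distribution cannot be optimal.

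*Keywords and phrases:* Bayesian nonparametrics, minimax rates, posterior contraction, conditional density, discrete covariates, latent variables, low-rank approximation.

## 1. Introduction.

In this paper, we find the optimal rate for estimating a conditional discrete-continuous distribution generated by smooth latent variables, and we construct a Bayesian procedure that attains it without knowing the smoothness.

A main reason for modeling a conditional distribution directly is the expectation that irregularities in the distribution of covariates are then harmless. For continuous covariates this is well established; see Efromovich (2007), Norets and Pati (2017), Li, Neykov, and Balakrishnan (2022), and Norets and Stenborg Petterson (2026). Many covariates in economics, however, are recorded in ordered categories. Building on Hall and Titterington (1987), Norets and Pelenis (2022a) treated such variables as rounded latent variables with possibly growing supports and derived optimal rates for joint distributions. Norets and Pelenis (2022b), hereafter NP, carried this framework over to conditional distributions. Their main theorem states that the same rate formula applies, evaluated at the smoothness of the latent conditional density $f$, however rough the latent covariate density $g$ may be.

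We show that rounding changes the answer. The distribution of the response within a covariate category is an average of $f$ with weights proportional to $g$, so it inherits roughness from $g$. Our main result, Theorems 3.1 and 3.2, quantifies this effect for every configuration of supports and smoothness levels. It has the following consequences.

1. Suppose the supports are fixed and at least one covariate is discrete. Then the conditional distribution cannot be estimated faster than the marginal distribution of the covariates. In particular, Theorem 3.1 of NP does not hold as stated.
2. Suppose there is one covariate, it has $n^{1/3}$ categories, and $g$ is only bounded. Then the rate is no faster than $n^{-1/3}$, however smooth $f$ is.
3. With several covariates, there are regimes whose exponents are those of matrix estimation under a nuclear norm constraint.

We also show that two standard approaches lose a power of $n$, even in cases where the NP formula is the correct minimax rate. One is to put a prior on the conditional distribution that ignores the covariate sample. The other is to use a linear estimator, such as a kernel estimator with a fixed bandwidth.

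Several ideas we use come from earlier work. The term responsible for our results is a relative of the design bias of local averaging (Fan (1992)). Manski and Tamer (2002) study identification with interval covariates, and Delaigle, Hall, and Müller (2007) study predictors coarsened by additive noise; neither concerns the rates considered here. Rates for approximately low-rank matrices were obtained by Rohde and Tsybakov (2011), among others. Our model combines random series priors (Shen and Ghosal (2016)) with a factorization in the spirit of Yang and Dunson (2016). Its analysis uses Maurey's sampling argument (Pisier (1981), Barron (1993)) and the square root summability method of Walker, Lijoi, and Prünster (2007). Robins and Ritov (1997) and Ritov et al. (2014) showed that priors ignoring the design can fail for certain functionals. Our negative result concerns the conditional distribution itself, and its proof uses the prior mass comparison of Castillo (2008). The argument for linear estimators adapts an idea of Donoho, Liu, and MacGibbon (1990).

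Section 2 sets up the problem, and Section 3 gives the rate, the model, and the main theorems. Section 4 applies them to specific designs. Section 5 specifies the prior. Proofs are in Sections 6 and 7 and the Appendix.

## 2. Data Generating Process.

Latent responses and covariates $(\tilde Y,\tilde Z)\in[0,1]^{d_y}\times[0,1]^{d_z}$ have density $f(\tilde y|\tilde z)g(\tilde z)$, where $d_y,d_z\ge1$. Let $d=d_y+d_z$. Coordinates $j\le d_y$ are responses and the others are covariates.

Each coordinate has $N_j\in\{2,3,\dots,\infty\}$ support points. If $N_j<\infty$, the unit interval is cut into $N_j$ equal cells and we observe the midpoint of the cell containing the latent variable. If $N_j=\infty$, the coordinate is observed exactly and $1/N_j=0$. The set of discrete covariate coordinates is denoted by $\mathcal D$. The data are $n$ independent copies $(Y_t,Z_t)$ of the observed vector.

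Densities and $L^1$, $L^2$ norms on the sample space refer to $\mu=\mu_y\otimes\mu_z$, the law of $(Y,Z)$ when the latent vector is uniform. Let $\tau$ be uniform on $[-\frac12,\frac12]^{d_z}$. With coordinatewise division, put
$$\varphi_f(y,z,\tau)=\int_{[-1/2,1/2]^{d_y}}f(y+v/N\,|\,z+\tau/N)\,dv,\qquad \psi_g(z,\tau)=g(z+\tau/N),$$
and let $\bar f=E_\tau\varphi_f$ and $\bar g=E_\tau\psi_g$. The density of $Z$ is $\bar g$. The object of interest is
$$p_0(y|z)=\frac{E_\tau[\varphi_f\psi_g]}{\bar g(z)}=\bar f(y|z)+\frac{\operatorname{Cov}_\tau(\varphi_f,\psi_g)}{\bar g(z)}.\tag{2.1}$$
We use the distances
$$d_{TV}(p,p_0)=\int|p-p_0|\,\bar g\,d\mu,\qquad d_H^2(p,p_0)=\int(\sqrt p-\sqrt{p_0})^2\,\bar g\,d\mu,$$
which satisfy $d_{TV}\le2d_H$.

**Definition 2.1.** For $s\in[0,\infty)^k$, the class $\mathcal C^{s,L}$ consists of Borel functions $h$ on $\mathbb R^k$ with $|h|\le L$ and the following property. For each $j$ with $s_j>0$, the derivatives $\partial_j^mh$, $m\le m_j=\lceil s_j\rceil-1$, exist and are bounded by $L$, and
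$$|\partial_j^{m_j}h(x+te_j)-\partial_j^{m_j}h(x)|\le L|t|^{s_j-m_j}\quad\text{for all }x,t.$$

Fix $L\ge2$, a smoothness $\beta_j>0$ for every coordinate, and a smoothness $\gamma_j\ge0$ for every covariate. Let $\mathcal P$ be the set of pairs $(f,g)\in\mathcal C^{\beta,L}\times\mathcal C^{\gamma,L}$ whose restrictions to the unit cubes are a conditional density and a density, both at least $1/L$. The choice $\gamma=0$ imposes no smoothness on $g$, as in NP.

Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $(d,\beta,\gamma,L)$. The $N_j$ may therefore vary arbitrarily with $n$.

## 3. Model and Main Results on Minimax Rates and Posterior Concentration.

### 3.1. *The Rate.*

For amplitudes $\delta,a\in(0,1]$, define frequencies
$$P_j(\delta)=\delta^{-1/\beta_j},\qquad Q_j(a)=a^{-1/\gamma_j},$$
with $Q_j=\infty$ if $\gamma_j=0$ and $Q_j=1$ for responses. Components of $f$ and $g$ with amplitudes $\delta$ and $a$ can oscillate at these frequencies. Let
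$$F(\delta)=\prod_j\min\{N_j,P_j\},\qquad G(a)=\prod_j\min\{N_j,Q_j\},\qquad S=\max\{F,G\},$$
$$T=\prod_j\min\{N_j,\max(P_j,Q_j)\},\qquad \Lambda=\prod_{j\in\mathcal D}\max\Big\{1,\frac{\min(P_j,Q_j)}{N_j}\Big\},\qquad \rho_i=a\delta\min\Big\{1,\frac{P_i}{N_i}\Big\}.$$
Here $F$, $G$, and $T$ count the observable regions resolved by the component of $f$, the component of $g$, and their product. The number $\Lambda$ counts the parts of a cell that both components resolve. The number $\rho_i$ bounds their covariance along coordinate $i$.

Set
$$\Gamma_n=\sup_{\delta\le1}\min\{\delta,\sqrt{F(\delta)/n}\},\qquad \alpha_n=\sup_{a\le1}\min\{a,\sqrt{G(a)/n}\}.$$
Solving for $\delta$ shows that $\Gamma_n$ is the NP rate
$$\min_J\,(N_J/n)^{\beta_{J^c}/(2\beta_{J^c}+1)},$$
truncated at one. Here $J$ ranges over sets of discrete coordinates, $N_J=\prod_{j\in J}N_j$, and $\beta_{J^c}^{-1}=\sum_{j\notin J}\beta_j^{-1}$. Likewise, $\alpha_n$ is the rate of Norets and Pelenis (2022a) for the marginal distribution of $Z$.

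With $\eta_i=N_i^{-\min(\beta_i,1)}$, the two new terms are
$$H_n^2=\max_{i\in\mathcal D}\ \sup_{\delta\le1,\ a\le N_i^{-\gamma_i}}\ \min\Big\{\rho_i^2,\ \rho_i\sqrt{\frac Sn},\ \frac{\Lambda S}n,\ \frac Tn\Big\},\tag{3.1}$$
$$\Delta_n=\max_{i\in\mathcal D}\ \eta_i\,\alpha_n\min\{1,Q_i(\alpha_n)/N_i\}.\tag{3.2}$$
Both are zero if $\mathcal D=\emptyset$. The minimax rate is
$$\epsilon_n=\max\{\Gamma_n,H_n,\Delta_n\}.$$

**Theorem 3.1.** *There is $c>0$ such that, for all $n$ and all $N_1,\dots,N_d$,*
$$\inf_{\hat p}\sup_{(f,g)\in\mathcal P}E\,d_{TV}(\hat p,p_0)\ge c\,\epsilon_n.$$

The term $H_n$ comes from variation of $g$ inside cells, which the distribution of $Z$ does not reveal. The four entries in (3.1) correspond to four ways of treating a component of the covariance in (2.1): ignoring it, approximating it at low rank, using its full rank, and estimating it without a rank restriction. The term $\Delta_n$ is the cost of learning the remaining slope of $g$ from the frequencies of neighboring cells.

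### 3.2. *The Model.*

Let $[x]_M$ be the projection of $x$ onto $[1/M,M]$. Our model imitates (2.1):
$$p_\theta(y|z)=\frac{[\xi_\theta(y,z)]_M}{\int[\xi_\theta(\cdot,z)]_M\,d\mu_y},\qquad \xi_\theta(y,z)=U_0(y,z)+\frac{\sum_{k=1}^rU_k(y,z)V_k(z)}{[V_0(z)]_M}.\tag{3.3}$$
Each $U_k$ is a piecewise polynomial with its own random resolution. Each $V_k$ is either such a piecewise polynomial or a linear combination of local frequencies of $Z_1,\dots,Z_{n_1}$, where $n_1=\lfloor n/2\rfloor$.

The prior $\Pi$ is specified in Section 5 and does not involve $(\beta,\gamma,L)$. It is updated by the conditional likelihood $\prod_{t>n_1}p_\theta(Y_t|Z_t)$.

**Theorem 3.2.** *There are $C$ and $n_0$ such that, for all $n\ge n_0$ and all $N_1,\dots,N_d$,*
$$\sup_{(f,g)\in\mathcal P}E\int d_H^2(p,p_0)\,\Pi(dp|Y^n,Z^n)\le C\epsilon_n^2(\log n)^{2d+2}.$$

Thus the posterior contracts at rate $\epsilon_n(\log n)^{d+1}$ in $d_H$ and in $d_{TV}$. By convexity, the posterior mean attains the bound of Theorem 3.1 up to the same log factor.

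## 4. Applications to Specific Designs.

### 4.1. *Explicit Rates.*

**Corollary 4.1.**

(a) *If $\mathcal D=\emptyset$, or if $\gamma_j\ge\beta_j$ for all covariates, then $\epsilon_n=\Gamma_n$.*

(b) *If $\mathcal D\ne\emptyset$ and the $N_j$ are fixed, then $\epsilon_n\asymp\max\{\Gamma_n,\alpha_n\}$, with constants depending also on the finite $N_j$.*

(c) *If there is a single covariate and it has $N$ categories, then*
$$\epsilon_n\asymp\max\Big\{\Gamma_n,\ \min\big(N^{-1-\gamma},\sqrt{N/n}\big)\Big\}.$$

(d) *Suppose there is one continuous response, one binary covariate, and one covariate with $N$ categories. Let $\gamma=0$, all $\beta_j=\beta>1$, and $n^{1/(2\beta+2)}\le N\le n$. Then $\Gamma_n\asymp n^{-\beta/(2\beta+2)}$, whereas*
$$\epsilon_n\asymp\begin{cases}N^{\frac{\beta-1}{2\beta}}\,n^{-\frac{2\beta-1}{4\beta}},&N\le n^{1/(\beta+2)},\\[2pt] (N/n)^{\frac{2\beta+1}{4\beta+4}},&N\ge n^{1/(\beta+2)}.\end{cases}$$

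Consider a binary response and one covariate in which $f$ has smoothness $\beta$. By (c), the NP rate is correct for all $N$ if and only if $\gamma\ge\beta-1$. Otherwise, intermediate numbers of categories are harder than both a few categories and exact observation. In (d), a single binary covariate makes the rate slower than $\Gamma_n$ throughout the range where the NP formula predicts gains from smoothing over the other covariate.

### 4.2. *A Counterexample with a Fixed Distribution.*

The failure of the NP rate is not a matter of uniformity. Take a binary response, a binary covariate $z$, and a continuous covariate $w$. For a Borel function $\sigma:[0,1]\to\{-1,1\}$, define on the unit cube
$$f(\tilde y|\tilde z,w)=1+(2\tilde y-1)(\tilde z-\tfrac12),\qquad g(\tilde z,w)=1+\tfrac12\sigma(w)\sin(4\pi\tilde z).\tag{4.1}$$

**Proposition 4.2.** *There is $c>0$ with the following property. For any sequence of possibly randomized estimators, some fixed $\sigma$ in (4.1) satisfies*
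$$\limsup_nP\{d_{TV}(\hat p_n,p_0)\ge c/\log n\}=1.$$

Here $f$ is a positive polynomial and $g\le3/2$. This is the unit cube setting with a uniform dominating density $\bar g_0$, which Section 6.2 of NP gives as the simplest instance of their assumptions. A posterior draw is a randomized estimator, so the proposition contradicts the polynomial rate in their Theorem 3.1.

The gap is in the proof of their Lemma 8.1, where $g_0$ is replaced by $\bar g_0$ inside an integral over a cell. By (2.1), this replacement changes the conditional distribution. The objection does not apply if all covariates are continuous or if $\bar g_0=g_0$. It also leaves their results on joint distributions untouched.

### 4.3. *Conditional Priors and Kernel Estimators.*

In the next two settings $\epsilon_n\asymp\Gamma_n$, by Corollary 4.1(c).

**Proposition 4.3.** *Consider a binary response and one covariate with $N=\lfloor n^{1/6}\rfloor$ categories. Let $\gamma=2$ and $\beta_1=\beta_2=\beta>4$, so that $\epsilon_n\asymp n^{-\beta/(2\beta+1)}$. There is $c_*>0$ such that every sequence of data-independent priors $\Pi_n$ on conditional distributions, updated by $\prod_{t\le n}p(Y_t|Z_t)$, satisfies*
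$$\inf_{(f,g)\in\mathcal P}E\,\Pi_n\big(d_H(p,p_0)\le c_*n^{-4/9}\,\big|\,Y^n,Z^n\big)\to0.$$

Since $\beta/(2\beta+1)>4/9$, all such priors lose a power of $n$ in Hellinger distance. This includes the mixture prior analyzed by NP. It also includes joint models with independent priors on the marginal and the conditional distribution of the observables.

Call an estimator *linear* if it has the form $\hat p(y|z)=\sum_tK_t(y,z,Y_t,Z^n)$. Kernel estimators for mixed data (Li and Racine (2008)) are linear when their bandwidths do not depend on the responses.

**Proposition 4.4.** *Consider one continuous response and one covariate with $N=\lfloor n^{1/4}\rfloor$ categories. Let $\gamma=0$ and $\beta_1=\beta_2=3$, so that $\epsilon_n^2\asymp n^{-3/4}$. Every linear estimator satisfies $\sup_{\mathcal P}E\|\hat p-p_0\|_2^2\gtrsim n^{-7/10}$.*

By Theorem 3.2, the posterior mean truncated at $L$ attains $n^{-3/4}$ in this loss, up to a log factor.

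## 5. Technical Assumptions on the Prior.

Let $\ell=\lceil\log n\rceil$. Each factor in (3.3) is a linear combination of basis functions of one of two kinds.

*Series factors.* Choose powers of two $K_j\in[2,4n]$ and cut axis $j$ into $K_j$ equal intervals, closed on the left. A basis function is the indicator of one of the resulting boxes times a monomial of total degree at most $\ell$. The monomials are in coordinates that rescale the box to the unit cube. For a factor $V_k$, only covariate axes are used.

*Count factors* are available for the $V_k$ only. Choose widths $w_j\in[n^{-2},1]$. They have the form $2^k/N_j$ for discrete covariates and $2^{-k}$ for continuous ones, with integer $k\ge0$. Let $s_j(z)=1$ if $z_j<1/2$ and $s_j(z)=-1$ otherwise. For $l\in\{0,\dots,\ell\}^{d_z}$, put
$$\Omega_l(z)=\prod_j\Big(z_j+s_j(z)\big(w_j[l_j,l_j+1]-\tfrac1{2N_j}\big)\Big),\qquad \hat g_l(z)=\frac{\#\{t\le n_1:Z_t\in\Omega_l(z)\}}{n_1\prod_jw_j}.$$
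The basis functions are $1\{s(z)=s\}\hat g_l(z)$ for all $l$ and all $s\in\{-1,1\}^{d_z}$.

A *structure* consists of $M\in\{2,\dots,n\}$, an integer $r\ge0$, and a basis for each factor. A structure with $q$ coefficients in total has prior probability proportional to $n^{-(6d+21)q}\,1\{q\le n\}$. Given the structure, the coefficients are independent standard normals truncated to $[-n,n]$.

## 6. Proofs and Intermediate Results for Lower Bounds.

We first record some consequences of the definitions. We have $\Gamma_n\ge n^{-1/2}$, and $F(\Gamma_n)=n\Gamma_n^2$ if $\Gamma_n<1$. Similarly, $G(\alpha_n)\ge n\alpha_n^2$, with equality if $\alpha_n<1$.

Since $T\ge S\ge G$ and $\Lambda\ge1$, the minimum in (3.1) is at least $\min\{\rho_i^2,G/n\}$. Also, $\max_\delta\rho_i=a\eta_i$. Taking $a=\min\{\alpha_n,N_i^{-\gamma_i}\}$ gives
$$H_n\ge\eta_i\min\{\alpha_n,N_i^{-\gamma_i}\},\qquad i\in\mathcal D.\tag{6.1}$$

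### 6.1. *Proof of Theorem 3.1.*

We use four smooth functions that are bounded by one and supported in $(0,1)$:

- $b_0\ge0$ is symmetric about $1/2$ and equals one on $[1/8,7/8]$;
- $b_1(t)=(t-\frac12)b_0(t)$;
- $b_2$ is supported in $(1/4,3/4)$, with $\int b_2=0$ and $\int tb_2(t)\,dt>0$;
- $b_3(t)=b_0(2t)-b_0(2t-1)$.

We write $b[I]$ for $b$ rescaled to an interval $I$.

Let $N_j'$ be the largest power of two not exceeding $N_j$, and let $\lambda_j=N_j'/N_j$. For continuous coordinates, $N_j'=\infty$ and $\lambda_j=1$. Given $(\delta,a)$, let $F_j$ and $G_j$ be the largest powers of two not exceeding $\min\{N_j,P_j\}$ and $\min\{N_j,Q_j\}$. We make two adjustments. If $F_1=N_1'$, we halve $F_1$. If $N_j=Q_j=\infty$, we take a finite power of two $G_j\ge n$; the minimum in (3.1) equals $\rho_i^2$ before and after this change. From now on we compute $F,G,S,T$ from the $F_j$ and $G_j$, which affects only constants.

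An *$F$-box* is a product of intervals obtained by cutting each $[0,\lambda_j]$ into $F_j$ equal parts. *$G$-boxes* are defined in the same way. The sides of these boxes are unions of cells, and so are the two halves of the first side of an $F$-box.

Consider a sum of disjointly supported bumps with amplitude at most $c\delta$ and widths $\gtrsim1/P_j$. For a small constant $c$, one plus this sum belongs to $\mathcal C^{\beta,L}$ and is at least $1/2$. The same holds with $(a,Q_j,\gamma)$. All perturbations below integrate to zero, in $\tilde y$ for $f$ and in $\tilde z$ for $g$. Hence all pairs constructed below belong to $\mathcal P$.

**Step 1: the term $\Gamma_n$.** Let $x=\min\{\delta,\sqrt{F/n}\}$ and $g=1$. With $I$ ranging over $F$-boxes and $\sigma_I=\pm1$, put
$$f_\sigma=1+cx\sum_I\sigma_I\,b_3[I_1]\prod_{j>1}b_0[I_j].$$
Changing $\sigma_I$ alters $p_\sigma$ only on $I$. The change has $L^1$ norm $\asymp x/F$ and squared $L^2$ norm $\lesssim x^2/F\le1/n$. Lemma A.1 gives a lower bound of order $x$. Maximizing over $\delta$ gives $\Gamma_n$.

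**Step 2: the term $H_n$.** Fix $i\in\mathcal D$, $\delta$, and $a\le N_i^{-\gamma_i}$, so that $G_i=N_i'$. Let $r$ be a power of two such that either $r=1$ or $r\le c_0\min\{\Lambda,T/S\}$, where $c_0$ is a small constant. We claim that the minimax risk is at least of order
$$\min\{\rho_i/\sqrt r,\ \sqrt{rS/n}\}.\tag{6.2}$$

This claim suffices. Indeed, let $r_*=\min\{\Lambda,T/S,\rho_i\sqrt{n/S}\}$. The minimum in (3.1) equals $\min\{\rho_i^2,r_*S/n\}$. If $c_0r_*<2$, take $r=1$. Otherwise take $r\in(c_0r_*/2,c_0r_*]$, and note that $\rho_i^2/r\ge rS/n$.

If $r=1$ and $F\ge G$, then (6.2) follows from Step 1. We therefore assume that $r>1$ or $G>F$.

*Construction.* Write $r=\prod_{j\in\mathcal D}r_j$ with powers of two $r_j\le\max\{1,\min(P_j,Q_j)/N_j\}$, and let $r_j=1$ for other coordinates. If $r_j>1$, then $F_j=G_j=N_j'$. When $r>1$, replace $i$ by a coordinate with $r_i>1$. This does not decrease $\rho_i$.

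Cut side $j$ of each box into $r_j$ equal parts. This splits each $F$-box $I$ and each $G$-box $J$ into sub-boxes $I^k$ and $J^k$, $k=1,\dots,r$, numbered by position in the same way. For $\zeta\in(0,1]$ and matrices $A,B$ with entries in $[-1,1]$, put
$$f=1+c\delta\sum_{I,k}A_{Ik}\,b_3[I_1^k]\,b_1[I_i^k]\prod_{j\ne1,i}b_0[I_j^k],$$
$$g=1+ca\zeta\sum_{J,k}B_{Jk}\,b_2[J_i^k]\prod_{j>d_y,\,j\ne i}b_0[J_j^k].$$
The function $b_2[J_i^k]$ is supported in one cell and has integral zero, so $\bar g=1$. In the product $(f-1)(g-1)$, terms with different $k$ have disjoint supports. Therefore, on $I\cap J$,
$$p(y|z)=\bar f(y|z)+c^2a\delta\zeta\,r^{-1}(AB^\top)_{IJ}\,\omega(y,z).\tag{6.3}$$
Here $\omega=\prod_j\omega_j$, where $\omega_j$ is $r_j$ times the cell average of the product of the profiles in coordinate $j$. It does not depend on $k$. Outside the boxes, $p=\bar f$. If $r>1$, then $\bar f=1$, because $b_1[I_i^k]$ is supported in one cell and has integral zero.

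*Size of $\omega$.* Put $\kappa=F_i/N_i'$, so that $a\delta\kappa\asymp\rho_i$. We have $|\omega_j|\le1$ for all $j$. Since $b_1$ is Lipschitz and $\int b_2=0$, we also have $|\omega_i|\lesssim\kappa$. Hence $|\omega|\lesssim\kappa$.

In each covariate direction, $I_j$ and $J_j$ are nested. Call the shorter interval *central* if its middle half lies in the middle three quarters of the longer one. This is automatic when the lengths are equal, and it holds for at least half of the subintervals in any case.

On a central interval, $\omega_i=\kappa\int tb_2(t)\,dt$. For a covariate $j\ne i$, the average of $\omega_j$ over a central interval is at least $1/2$. For a response $j$, the average of $|\omega_j|$ over $I_j$ is $\int b_0$.

Call a product of the longer intervals a *block*. Call a box *central* if its side is central in every covariate direction in which that side is the shorter one. Each block contains $\asymp T/G$ central $F$-boxes and $\asymp T/F$ central $G$-boxes. Any central $I$ and $J$ in the same block satisfy
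$$\int_{I\cap J}|\omega|\,d\mu\gtrsim\kappa/T.\tag{6.4}$$

*The hypercube.* Suppose $G>F$. In each block, let the rows of $A$ indexed by central boxes form a matrix from Lemma A.2. This is possible for small $c_0$, because $r=1$ or $r\le c_0T/G$. Let $B_{Jk}=\sigma_{Jk}=\pm1$ for central $J$, and set all other rows of $A$ and $B$ to zero. There are $\asymp rG$ signs.

Write $\operatorname{ham}$ for Hamming distance. Vectors $x\in\{-1,0,1\}^r$ satisfy $\|x\|_2\ge\|x\|_1/\sqrt r$. Hence (6.3), (6.4), and Lemma A.2 give
$$\|p_\sigma-p_{\sigma'}\|_1\gtrsim\frac{\rho_i\zeta}{rT}\cdot\frac TG\cdot\frac{\operatorname{ham}(\sigma,\sigma')}{\sqrt r}=\frac{\rho_i\zeta}{\sqrt r}\cdot\frac{\operatorname{ham}(\sigma,\sigma')}{rG}.$$
Changing one sign alters the joint density by $O(\rho_i\zeta/r)$ on a set of measure at most $1/G$. With $\zeta=\min\{1,r\sqrt{G/n}/\rho_i\}$, Lemma A.1 gives (6.2).

If $F\ge G$, then $r>1$ and $\bar f=1$. The same argument applies with the roles of $(A,F)$ and $(B,G)$ exchanged.

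**Step 3: the term $\Delta_n$.** Fix $i\in\mathcal D$ and let $a=\alpha_n$. If $Q_i(a)>N_i/8$, then $a\lesssim N_i^{-\gamma_i}$, and the $i$th term of (3.2) is $\lesssim H_n$ by (6.1). Otherwise, side $i$ of every $G$-box contains at least four cells.

If $\beta_i\ge1$, let $h$ be a smooth compactly supported function with $h(t)=t$ on $[0,1]$. If $\beta_i<1$, let $h(t)=N_i^{-\beta_i}b_2(N_it\bmod1)$. In both cases $\operatorname{Cov}(h(t),t)\asymp\eta_i/N_i$ for $t$ uniform on any cell. Put
$$f=1+c\,b_3(\tilde y_1/\lambda_1)h(\tilde z_i),\qquad g_\sigma=1+ca\sum_J\sigma_J\,b_1[J_i]\prod_{j>d_y,\,j\ne i}b_0[J_j].\tag{6.5}$$
By (2.1), on $J$ we have $p_\sigma=\bar f+\sigma_J\omega/\bar g_\sigma$, with a new function $\omega$ that does not depend on $\sigma$.

On at least half of the cells of $J_i$, the function $b_1[J_i]$ is linear with slope $\asymp Q_i$. Hence
$$\int_J|\omega|\,d\mu\gtrsim c^2a\eta_iQ_i/(N_iG).$$
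Since $\bar g_\sigma\le2$, we have $|p_\sigma-p_{\sigma'}|\ge|\omega|$ on $J$ whenever $\sigma_J\ne\sigma_J'$. Changing one sign alters the joint density by $\lesssim a^2/G\lesssim1/n$ in squared $L^2$ norm. Lemma A.1 gives the bound $a\eta_iQ_i/N_i$. ∎

### 6.2. *Proof of Proposition 4.2.*

Under (4.1), the observed covariates are uniform and
$$p_0(y|z,w)=1+(2y-1)\big(z-\tfrac12-\sigma(w)/(8\pi)\big),\qquad |2y-1|=\tfrac12.$$
Let $n_k=2^{2^k}$. For each $k\ge1$, cut $(2^{-k},2^{-k+1}]$ into $n_k^2$ equal pieces. Give $\sigma$ an independent random sign on every piece.

Given $n_k$ observations, at least $n_k^2-n_k$ pieces at level $k$ contain no data. Their signs remain independent and uniform. On each such piece, at least one of the two signs makes the estimation error at least $1/(16\pi)$ times the length of the piece.

By the law of large numbers, the total error exceeds $2^{-k}/(64\pi)$ with probability tending to one under the joint law of $\sigma$ and the data. Along a subsequence, the same holds conditionally on almost every $\sigma$. Finally, $2^{-k}=1/\log_2n_k$. ∎

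### 6.3. *Proof of Proposition 4.3.*

Use the family (6.5) with $a=n^{-2/9}$. Put $x=n^{-4/9}$, so that $G\asymp n^{1/9}=nx^2$. In this proof, implicit constants do not depend on the small amplitude $c$. Everywhere we have
$$|p_\sigma-p_{\sigma'}|\lesssim|\omega|\lesssim c^2aG/N^2\asymp c^2x.$$

By the Varshamov–Gilbert bound (Tsybakov (2009), Lemma 2.9), there are at least $2^{G/8}$ sign vectors at mutual Hamming distance at least $G/8$. By Step 3, the corresponding $p_\sigma$ are separated by $\gtrsim c^2x$ in $L^1$. For a small constant $c'$, the balls $O_\sigma=\{p:d_H(p,p_\sigma)\le c'c^2x\}$ are therefore disjoint. Let $O$ be their union.

The response is binary, so all conditional densities are at most $2$. Hence $\|p-p_\sigma\|_2\lesssim c^2x$ for every $p\in O$ and every $\sigma$. The sample space has $2N$ points and $\sqrt Nx\to0$, so $p\ge1/4$ on $O$ for large $n$. Consequently, for $p\in O$,
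$$\int(p_\sigma^2/p)\,\bar g_\sigma\,d\mu\le1+Cc^4x^2.$$

Take as the truth a vector $\sigma$ with $\Pi_n(O_\sigma)\le2^{-G/8}\Pi_n(O)$. We may assume $\Pi_n(O)>0$, since otherwise $O_\sigma$ has posterior mass zero. Let $\mathrm{LR}(p)$ be the likelihood ratio of $p$ to $p_\sigma$. Then $E\int_{O_\sigma}\mathrm{LR}\,d\Pi_n\le\Pi_n(O_\sigma)$, and Jensen's inequality gives
$$E\Big(\int_O\mathrm{LR}\,d\Pi_n\Big)^{-1}\le\frac{e^{Cc^4nx^2}}{\Pi_n(O)}.$$
A probability is at most its square root, so the Cauchy–Schwarz inequality yields
$$E\,\Pi_n(O_\sigma|Y^n,Z^n)\le\big(2^{-G/8}e^{Cc^4nx^2}\big)^{1/2}.$$
This tends to zero when $c$ is small. ∎

### 6.4. *Proof of Proposition 4.4.*

Use (6.3) with $r=a=\zeta=1$ and $\delta=n^{-3/20}$. Then $\rho_i\asymp n^{-7/20}$ and $T\asymp n^{3/10}$, so $\rho_i^2/T\asymp1/n$. Let all $A_I$ and $B_J$ be independent random signs. The law of $Z^n$ does not depend on them.

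Given $Z^n$, the squared $L^2$ risk of a linear estimator is a polynomial of degree two in the coefficients $(A_I,A_IB_J)$. (If the risk is infinite for one choice of signs, it is infinite for all.) Replace the products $A_IB_J$ by new independent signs $\sigma_{IJ}$. First and second moments are unchanged, so the average risk is unchanged.

The new functions are still conditional densities bounded away from zero. Condition on $A$ and on the signs of the noncentral pairs. By (6.4) and Lemma A.1, every estimator has average $L^1$ risk $\gtrsim\rho_i$. Its average squared $L^2$ risk is therefore $\gtrsim n^{-7/10}$. ∎

## 7. Proofs and Intermediate Results for Posterior Contraction Rates.

We assume $\Gamma_n<1$, since Theorem 3.2 is trivial otherwise. The main work is in the following approximation result.

**Theorem 7.1.** *Let $n\ge n_0$ and $(f,g)\in\mathcal P$. There are a nonrandom structure with $M=\lceil L\rceil$ and $q_*\lesssim n\epsilon_n^2\ell^{2d+1}$ coefficients, and a nonrandom coefficient vector $\theta_*$ with $\|\theta_*\|_\infty\lesssim1$, such that*
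$$E\|\xi_{\theta_*}-p_0\|_2^2\lesssim\epsilon_n^2\ell^4.$$

### 7.1. *Proof of Theorem 3.2.*

If $q_*>n$, the claim follows from $d_H^2\le2$. Otherwise, condition on the first $n_1$ observations and put
$$\chi=\int\frac{(p_0-p_{\theta_*})^2}{p_{\theta_*}}\,\bar g\,d\mu.$$
Since $p_0\in[1/M,M]$, truncating $\xi_{\theta_*}$ does not increase its distance to $p_0$. The normalizer in (3.3) lies in $[1/M,M]$ and differs from one by at most $\int|\xi_{\theta_*}-p_0|\,d\mu_y$. Hence $\chi\lesssim\|\xi_{\theta_*}-p_0\|_2^2$.

All basis functions are bounded by $n^{2d}$. On the support of the prior, all factors are therefore bounded by $n^{2d+2}$. Changing each coefficient by at most $h=n^{-6d-11}$ changes $\xi_\theta$ by at most $4n^{6d+8}h$. It thus changes $\log p_\theta$ by at most $8n^{6d+9}h\le1/n$.

Partition the coefficient space of each structure into at most $n^{(6d+13)q}$ cubes of side $h$. On each cube, the likelihood ratio $\mathrm{LR}$ of $p_\theta$ to $p_0$ varies by a factor of at most $e$.

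For large $n$, there are at most $n^{3q}$ structures with $q$ coefficients. The normalizing constant of the prior on structures therefore lies between $n^{-(6d+21)q_*}$ and $1$. By the Cauchy–Schwarz inequality within each structure,
$$\sum_{\text{cubes}}\sqrt{\Pi(\text{cube})}\le n^{(6d+21)q_*/2}\sum_{q\ge1}n^{3q-4q}\le n^{Cq_*}.$$

Let $O=\{d_H(p_\theta,p_0)>x\}$. For $\theta\in O$, we have $E\sqrt{\mathrm{LR}}\le(1-x^2/2)^{n-n_1}\le e^{-nx^2/4}$. Choosing one point of $O$ in each cube that meets $O$ gives
$$E\Big(\int_O\mathrm{LR}\,d\Pi\Big)^{1/2}\le n^{Cq_*}e^{-nx^2/4}.$$
The cube of side $h$ centered at $\theta_*$ has prior mass at least $n^{-Cq_*}$. Therefore
$$E\Big(\int\mathrm{LR}\,d\Pi\Big)^{-1}\le n^{Cq_*}(1+\chi)^{n-n_1}\le n^{Cq_*}e^{n\chi}.$$

Bound the posterior probability of $O$ by its cube root and apply Hölder's inequality. This gives
$$E\,\Pi(O|Y^n,Z^n)\le\exp\{Cq_*\log n+n\chi/3-nx^2/6\}.$$
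Integrating the smaller of this bound and one over $x^2$ bounds the conditional risk by $C(\chi+q_*\log n/n)$. Averaging over the first $n_1$ observations and applying Theorem 7.1 completes the proof. ∎

### 7.2. *Proof of Theorem 7.1.*

Consider a bounded Borel function $h$ as a function of the coordinates with $R_j<\infty$, holding the other coordinates fixed. We say that $h$ has *type* $R$ if every such section is continuous and has its Fourier transform supported in $\prod_j[-R_j,R_j]$. Type is preserved by translations, linear combinations, and averaging. Types add under multiplication. Bernstein's inequality (Nikol'skii (1975), Chapter 3) states that
$$\|\partial^kh\|_\infty\le\|h\|_\infty\prod_jR_j^{k_j}$$
for derivatives in the coordinates with $R_j<\infty$.

Lemma A.3 provides functions $f^\delta$ and $g^a$ of types $P(\delta)$ and $Q(a)$ such that $\|f-f^\delta\|_\infty\lesssim\delta$ and $\|g-g^a\|_\infty\lesssim a$. We build $\xi_{\theta_*}$ from count factors and from bounded functions of known type. Lemma A.4 then converts the latter into series factors with error $O(n^{-3})$ each. There will be $O(n\ell^{d+1})$ factors, so these errors are negligible.

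**Step 1: decomposition of the covariance.** Relabel $\mathcal D$ so that $N_j^{-\gamma_j}$ is nonincreasing in $j$. Let $E_j$ denote averaging over $\tau_j$, and for $i\in\mathcal D$ let
$$D_i=(\mathrm{Id}-E_i)\prod_{j\in\mathcal D,\,j<i}E_j.$$
These are mutually orthogonal projections in $L^2(d\tau)$. For functions of $(\tau_j)_{j\in\mathcal D}$,
$$\operatorname{Cov}_\tau(\varphi,\psi)=\sum_{i\in\mathcal D}E_\tau[D_i\varphi\,D_i\psi].\tag{7.1}$$

The norm $\|D_i\varphi\|_\infty$ is at most the largest oscillation of $\varphi$ in $\tau_i$. Hence $\|D_i\varphi_f\|_\infty\lesssim\eta_i$ and $\|D_i\psi_g\|_\infty\lesssim N_i^{-\min(\gamma_i,1)}$. Write $\mathrm{Cov}=\operatorname{Cov}_\tau(\varphi_f,\psi_g)$. Using (3.2) when $\gamma_i\ge1$ and (6.1) when $\gamma_i<1$, we obtain
$$\alpha_n\|\mathrm{Cov}\|_\infty\lesssim\epsilon_n.\tag{7.2}$$

Take $U_0=E_\tau\varphi_{f^{\Gamma_n}}$. It is within $O(\Gamma_n)$ of $\bar f$ and requires $O(n\Gamma_n^2\ell^d)$ coefficients. If $\alpha_n=1$, then (7.2) shows that $r=0$ suffices. From now on $\alpha_n<1$, so that $G(\alpha_n)=n\alpha_n^2<n$.

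**Step 2: reconstruction of $g$ from counts.** Let $\nu_j=1/(4\lceil\gamma_j\rceil+4)$. Let $w_j$ be the smallest number of the form in Section 5 that is at least $\nu_j/Q_j(\alpha_n)$. Then
$$1/w_j\lesssim\min\{N_j,Q_j(\alpha_n)\}\le n,\tag{7.3}$$
so these widths are allowed for large $n$.

Let $\mathcal D_0=\{j\in\mathcal D:w_j=1/N_j\}$. For $j\notin\mathcal D_0$, we have $w_j\le2\nu_j$ and $w_j^{\gamma_j}\le\alpha_n$. Put $\ell_j=\lceil\gamma_j\rceil$ if $w_j\le2\nu_j$, and $\ell_j=0$ otherwise. We use only the windows $\Omega_l(z)$ with $l_j\le\ell_j$ for all $j$. For $z$ in the sample space, these windows lie in the unit cube and consist of whole cells.

Both kinds of factors can be restricted to a set $\{s(z)=s\}$, so the $2^{d_z}$ such sets can be treated separately. They are mirror images of each other, and we treat $s=(1,\dots,1)$. With this orientation held fixed, the definitions below make sense for all $z\in\mathbb R^{d_z}$.

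Given $z$, let $\mathcal R_j$ act on coordinate $j$ as follows. It replaces a function by the polynomial of degree at most $\ell_j$ that has the same averages over the $\ell_j+1$ windows in that direction. This polynomial exists and is unique, because a polynomial with $\ell_j+1$ vanishing window averages has $\ell_j+1$ zeros.

The operators $\mathcal R_j$ commute and are bounded in the supremum norm on $\bigcup_l\Omega_l(z)$. On this set,
$$|g-\mathcal R_jg|\lesssim w_j^{\gamma_j}.\tag{7.4}$$
This follows from Taylor's formula if $\ell_j\ge1$. It is trivial if $\ell_j=0$, since then $w_j^{\gamma_j}\gtrsim1$. For $j\in\mathcal D_0$ the first window is the cell itself, so
$$E_j\mathcal R_j=E_j,\qquad j\in\mathcal D_0.\tag{7.5}$$

Let $g_l(z)$ be the average of $g$ over $\Omega_l(z)$. Evaluating $\prod_j\mathcal R_jg$ at $z+\tau/N$ gives
$$(\mathcal Rg)(z,\tau)=\sum_l\pi_l(\tau)g_l(z).$$
The $\pi_l$ are polynomials in the variables $(\tau_j+\frac12)/(N_jw_j)\in[0,1]$, with bounded degrees and coefficients. They do not depend on $z$. By (7.3),
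$$\|D_i\pi_l\|_\infty\lesssim\frac1{N_iw_i}\lesssim\min\{1,Q_i(\alpha_n)/N_i\}.\tag{7.6}$$
On the sample space, $\hat g_l(z)$ is unbiased for $g_l(z)$, and
$$\operatorname{Var}\hat g_l(z)\lesssim G(\alpha_n)/n=\alpha_n^2.\tag{7.7}$$

Take $V_0=\sum_l(E_\tau\pi_l)\hat g_l$. By (7.5), only coordinates outside $\mathcal D_0$ contribute to its bias for $\bar g$. Thus (7.4) and (7.7) give $E\|V_0-\bar g\|_2^2\lesssim\alpha_n^2$. By (7.2), replacing $\bar g$ by $[V_0]_M$ in (2.1) costs $O(\epsilon_n)$ in root mean square.

It remains to approximate $\mathrm{Cov}$ by $\sum_kU_kV_k$. For a bounded function $h$, put $W_i[h]=D_i(\psi_h-\mathcal Rh)$. By (7.1),
$$\mathrm{Cov}=\sum_l\operatorname{Cov}_\tau(\varphi_f,\pi_l)\,g_l+\sum_{i\in\mathcal D}E_\tau\big[D_i\varphi_f\;W_i[g]\big].\tag{7.8}$$

In the first sum, replace $g_l$ by $\hat g_l$ and then $f$ by $f^{\Gamma_n}$. By (7.1), (7.6), and (7.7), the root mean square error is $O(\Delta_n+\Gamma_n)$. The result is a sum of $O(1)$ products with $O(n\Gamma_n^2\ell^d)$ coefficients.

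**Step 3: size of the residual.** We claim that, uniformly over $z\in\mathbb R^{d_z}$ and $\tau$,
$$|W_i[g]|\lesssim N_i^{-\gamma_i}+\alpha_n\min\{1,Q_i(\alpha_n)/N_i\}.\tag{7.9}$$

By (7.5), the operators $\mathcal R_j$ with $j\in\mathcal D_0$ and $j<i$ can be omitted from $W_i[g]$. Let $\mathcal R'$ be the product of the remaining ones, which include $\mathcal R_i$. By the ordering of $\mathcal D$, each remaining $j$ satisfies $w_j^{\gamma_j}\le\max\{\alpha_n,N_i^{-\gamma_i}\}$. Hence (7.4) gives
$$|g-\mathcal R'g|\lesssim\max\{\alpha_n,N_i^{-\gamma_i}\}.$$
This proves (7.9) when $\alpha_n\le N_i^{-\gamma_i}$.

Otherwise $\gamma_i>0$. On a segment of $\bigcup_l\Omega_l(z)$ parallel to axis $i$, write $g$ as its Taylor polynomial at $z_i$ plus a remainder. The remainder is $O(w_i^{\gamma_i})=O(\alpha_n)$ on the segment and $O(N_i^{-\gamma_i})$ on the cell.

After this remainder is subtracted, $g-\mathcal R'g$ is a polynomial of bounded degree. It is $O(\alpha_n)$ on an interval of length at least $w_i$, so its derivative there is $O(\alpha_n/w_i)$. The oscillation of $g-\mathcal R'g$ across the cell is therefore $O(N_i^{-\gamma_i}+\alpha_n/(N_iw_i))$. Together with (7.3), this proves (7.9).

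If $\alpha_n\ge N_i^{-\gamma_i}$, then (7.9) and (6.1) show that the $i$th term of the second sum in (7.8) is $O(H_n+\Delta_n)$. We drop all such terms. For every remaining $i$, (7.9) gives $\|W_i[g]\|_\infty\lesssim N_i^{-\gamma_i}$.

**Step 4: low-rank approximation of the residual.** Fix a remaining $i$. For integers $0\le u,v\le\log_2n$, put $\delta_u=2^{-u}$ and $a_v=2^{-v}N_i^{-\gamma_i}$. Define
$$f_u=f^{\delta_u}-f^{\delta_{u-1}},\qquad g_v=g^{a_v}-g^{a_{v-1}},$$
where the subtracted terms are zero for $u=0$ and $v=0$. Up to an error $O(1/n)$, the $i$th term in (7.8) is the sum of the $O(\ell^2)$ functions
$$B_{uv}=E_\tau[\Phi W],\qquad \Phi=D_i\varphi_{f_u},\quad W=W_i[g_v].$$

Fix $(u,v)$ and evaluate the quantities of Section 3.1 at $(\delta_u,a_v)$. For each $\tau$, the function $\Phi(\cdot,\tau)$ has type $P$. Bernstein's inequality gives $|\Phi|\lesssim\delta_u\min\{1,P_i/N_i\}$.

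The function $W(\cdot,\tau)$ is a linear combination of averages of translates of $g_v$, so it has type $Q$. It also satisfies $|W|\lesssim a_v$. For $v\ge1$, this follows from $\|W_i[h]\|_\infty\lesssim\|h\|_\infty$. For $v=0$, apply the same inequality to $h=g-g^{a_0}$ and use Step 3. Consequently, $|\Phi W|\lesssim\rho_i$.

Since $a_v\le N_i^{-\gamma_i}$, at least one of the four entries in (3.1) is at most $\epsilon_n^2$. In each case we approximate $B_{uv}$ within $O(\epsilon_n)$ in $L^2(\mu)$, using $O(n\epsilon_n^2\ell^{d+d_z})$ coefficients.

*Case 1: $\rho_i\le\epsilon_n$.* Use the zero function.

*Case 2: $\rho_i>\epsilon_n$ and $\rho_i\sqrt{S/n}\le\epsilon_n^2$.* Let $m=\lceil\rho_i^2/\epsilon_n^2\rceil$, and draw $\tau^1,\dots,\tau^m$ independently and uniformly. The average
$$\frac1m\sum_{k=1}^m\Phi(\cdot,\tau^k)W(\cdot,\tau^k)$$
has expected squared $L^2(\mu)$ distance $O(\rho_i^2/m)$ from $B_{uv}$. Some realization therefore has error $O(\epsilon_n)$. It requires $O(mS\ell^d)$ coefficients, and $mS\le2n\epsilon_n^2$.

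*Case 3: $\Lambda S\le n\epsilon_n^2$.* For $j\in\mathcal D$, cut the range of $\tau_j$ into $\lceil\min(P_j,Q_j)/N_j\rceil$ equal pieces. Let $\mathcal L_j$ be the orthogonal projection in $\tau_j$ onto piecewise polynomials of degree at most $\ell$. These projections commute with each other and with $D_i$.

If $P_j\le Q_j$, then $\varphi_{f_u}$ has type $P_j/N_j$ in $\tau_j$. Taylor's formula on each piece gives $\|(\mathrm{Id}-\mathcal L_j)\Phi\|_{L^2(d\tau)}\lesssim1/(\ell+1)!$. If $Q_j<P_j$, the same bound holds for $W$, because $\psi_{g_v}$ has type $Q_j/N_j$ in $\tau_j$ and $\mathcal Rg_v$ is a polynomial in $\tau_j$ of degree at most $\ell_j\le\ell$.

With $\mathcal L=\prod_j\mathcal L_j$, it follows that
$$\big|B_{uv}-E_\tau[\mathcal L\Phi\,\mathcal LW]\big|\le\sum_{j\in\mathcal D}\|(\mathrm{Id}-\mathcal L_j)\Phi\|_{L^2(d\tau)}\|(\mathrm{Id}-\mathcal L_j)W\|_{L^2(d\tau)}\lesssim\frac1n.$$
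The range of $\mathcal L$ on functions of $(\tau_j)_{j\in\mathcal D}$ has an orthonormal basis $(e_k)$ with $O(\Lambda\ell^{d_z})$ elements. We have
$$E_\tau[\mathcal L\Phi\,\mathcal LW]=\sum_kE_\tau[\Phi e_k]\,E_\tau[We_k].$$
The factors on the right are bounded and have types $P$ and $Q$. They require $O(\Lambda S\ell^{d+d_z})$ coefficients in total.

*Case 4: $T\le n\epsilon_n^2$.* The function $B_{uv}$ has type $P+Q$. Use it as a single factor $U_k$, with $V_k=1\{s(z)=s\}$. This requires $O(T\ell^d)$ coefficients.

In Cases 2–4 we have $S\le n$, so the resolution condition of Lemma A.4 holds. Summing over $(u,v)$, $i$, and $s$ gives total error $O(\epsilon_n\ell^2)$ and $O(n\epsilon_n^2\ell^{d+d_z+2})$ coefficients. Since $d_z\le d-1$, the theorem follows. ∎

## 8. Conclusions and Future Work.

When covariates are rounded, their latent density affects the conditional distribution of the observables, and their observed frequencies carry information about it. We have determined the resulting minimax rate up to a log factor and shown that it can be attained adaptively. A prior that ignores the covariate sample cannot attain it in general.

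We have not determined the exact log factors, and we have not treated densities that vanish or have unbounded support. Our prior was chosen for its theoretical properties. It remains open whether a joint mixture of normals, with separate scales for $f$ and $g$, can attain the same rate without sample splitting.

## References.

Barron, A. R. (1993): "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Transactions on Information Theory*, 39, 930–945.

Castillo, I. (2008): "Lower bounds for posterior rates with Gaussian process priors," *Electronic Journal of Statistics*, 2, 1281–1299.

Delaigle, A., P. Hall, and H.-G. Müller (2007): "Accelerated convergence for nonparametric regression with coarsened predictors," *Annals of Statistics*, 35, 2639–2653.

Donoho, D. L., R. C. Liu, and B. MacGibbon (1990): "Minimax risk over hyperrectangles, and implications," *Annals of Statistics*, 18, 1416–1437.

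Efromovich, S. (2007): "Conditional density estimation in a regression setting," *Annals of Statistics*, 35, 2504–2535.

Fan, J. (1992): "Design-adaptive nonparametric regression," *Journal of the American Statistical Association*, 87, 998–1004.

Hall, P. and D. M. Titterington (1987): "On smoothing sparse multinomial data," *Australian Journal of Statistics*, 29, 19–37.

Li, M., M. Neykov, and S. Balakrishnan (2022): "Minimax optimal conditional density estimation under total variation smoothness," *Electronic Journal of Statistics*, 16, 3937–3972.

Li, Q. and J. S. Racine (2008): "Nonparametric estimation of conditional CDF and quantile functions with mixed categorical and continuous data," *Journal of Business and Economic Statistics*, 26, 423–434.

Manski, C. F. and E. Tamer (2002): "Inference on regressions with interval data on a regressor or outcome," *Econometrica*, 70, 519–546.

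Nikol'skii, S. M. (1975): *Approximation of Functions of Several Variables and Imbedding Theorems*, Springer.

Norets, A. and D. Pati (2017): "Adaptive Bayesian estimation of conditional densities," *Econometric Theory*, 33, 980–1012.

Norets, A. and J. Pelenis (2022a): "Adaptive Bayesian estimation of discrete-continuous distributions under smoothness and sparsity," *Econometrica*, 90, 1355–1377.

——— (2022b): "Adaptive Bayesian estimation of conditional discrete-continuous distributions with an application to stock market trading activity," *Journal of Econometrics*, 230, 62–82. Our statements and numbering refer to the manuscript version.

Norets, A. and M. Stenborg Petterson (2026): "Adaptive Bayesian estimation of conditional densities based on orthogonal polynomials," arXiv:2610.39177.

Pisier, G. (1981): "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

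Ritov, Y., P. J. Bickel, A. C. Gamst, and B. J. K. Kleijn (2014): "The Bayesian analysis of complex, high-dimensional models: Can it be CODA?" *Statistical Science*, 29, 619–639.

Robins, J. M. and Y. Ritov (1997): "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models," *Statistics in Medicine*, 16, 285–319.

Rohde, A. and A. B. Tsybakov (2011): "Estimation of high-dimensional low-rank matrices," *Annals of Statistics*, 39, 887–930.

Shen, W. and S. Ghosal (2016): "Adaptive Bayesian density regression for high-dimensional data," *Bernoulli*, 22, 396–420.

Tsybakov, A. B. (2009): *Introduction to Nonparametric Estimation*, Springer.

Walker, S. G., A. Lijoi, and I. Prünster (2007): "On rates of convergence for posterior distributions in infinite-dimensional models," *Annals of Statistics*, 35, 738–746.

Yang, Y. and D. B. Dunson (2016): "Bayesian conditional tensor factorizations for high-dimensional classification," *Journal of the American Statistical Association*, 111, 656–669.

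## Appendix.

Lemmas A.1–A.4 are standard tools, stated in the form we need.

**Lemma A.1** (Assouad). *Let $p_\sigma(y|z)\bar g_\sigma(z)$, $\sigma\in\{-1,1\}^m$, be joint densities with both factors at least $1/L$. Suppose that $\|p_\sigma-p_{\sigma'}\|_1\ge x\operatorname{ham}(\sigma,\sigma')/m$ for all $\sigma,\sigma'$. Suppose also that joint densities at Hamming distance one differ by at most $C/n$ in squared $L^2$ norm. Then the $L^1$ and $d_{TV}$ risks of any estimator, averaged over $\sigma$, are $\gtrsim x$.*

*Proof.* Let $\hat\sigma$ minimize $\|\hat p-p_\sigma\|_1$. By the triangle inequality, $\|\hat p-p_\sigma\|_1\ge x\operatorname{ham}(\hat\sigma,\sigma)/(2m)$. The Kullback–Leibler divergence between neighboring sample distributions is at most $CL^2$. Two distributions with divergence $K$ satisfy $\int\min(dP,dQ)\ge e^{-K}/2$ (Tsybakov (2009), Lemma 2.6). Each sign is therefore estimated incorrectly with average probability at least $e^{-CL^2}/4$. Finally, $d_{TV}(\hat p,p_\sigma)\ge\|\hat p-p_\sigma\|_1/L$. ∎

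**Lemma A.2.** *If $r=1$ or $m\ge141r$, there is $A\in\{-1,1\}^{m\times r}$ such that $\|Ax\|_1\ge m\|x\|_2/16$ for all $x\in\{-1,0,1\}^r$.*

*Proof.* The case $r=1$ is immediate. Otherwise, let $A$ have independent random signs as entries and fix $x\ne0$. Each entry of $Ax$ has second moment $\|x\|_2^2$ and fourth moment at most $3\|x\|_2^4$. By the Paley–Zygmund inequality, its absolute value is at least $\|x\|_2/2$ with probability at least $3/16$. By Hoeffding's inequality, fewer than $m/8$ entries are this large with probability at most $e^{-m/128}$. A union bound finishes the proof, since $3^re^{-m/128}<1$. ∎

**Lemma A.3.** *For $h\in\mathcal C^{s,L}$ and $a\in(0,1]$, there is a function $h^a$ of type $R_j=a^{-1/s_j}$ such that $\|h-h^a\|_\infty\lesssim a$. Here $R_j=\infty$ if $s_j=0$.*

*Proof.* Let $K$ be a real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Then $\int K=1$, and all higher moments of $K$ vanish. Convolve $h$ with $R_jK(R_j\,\cdot)$ in each direction with $s_j>0$. By Taylor's formula, the convolution in direction $j$ changes $h$ by $O(R_j^{-s_j})=O(a)$. The convolutions are uniformly bounded in the supremum norm, so the claim follows by telescoping. ∎

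**Lemma A.4.** *Let $h$ have type $R$, with $\|h\|_\infty\lesssim1$ and $1\le\min\{N_j,R_j\}\le2n$ for all $j$. On the sample space, $h$ is uniformly within $O(n^{-3})$ of a series factor with $O(\ell^d\prod_j\min\{N_j,R_j\})$ coefficients, each at most $\|h\|_\infty$ in absolute value. The same holds for $h\,1\{s(z)=s\}$ and for functions of $z$ alone.*

*Proof.* Let $K_j\ge2$ be the smallest power of two that is at least $\min\{N_j,R_j\}$. If $R_j\ge N_j$, each interval on axis $j$ contains at most one support point, and we freeze coordinate $j$ at that point. In the other coordinates, take the Taylor polynomial of total degree $\ell$ at the lower corner of each box.

In those coordinates $R_j\le K_j$. Bernstein's inequality therefore bounds the rescaled coefficients by $\|h\|_\infty$ and the remainder by
$$\|h\|_\infty\,d^{\ell+1}/(\ell+1)!\lesssim n^{-3}.$$
Each set $\{s(z)=s\}$ is a union of boxes, which gives the last claim. ∎

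**Proof of Corollary 4.1.**

(a) The case $\mathcal D=\emptyset$ is immediate. If $\gamma_j\ge\beta_j$ for all covariates, then $T(\delta,a)\le F(a\delta)$. Since $\rho_i\le a\delta$, we get $H_n\le\Gamma_n$. Also $G(a)\le F(a)$, so $\Delta_n\le\alpha_n\le\Gamma_n$.

(b) By (6.1), $H_n\gtrsim\alpha_n$, and always $\Delta_n\le\alpha_n$. For the upper bound on $H_n$, we may assume $\alpha_n<1$. Up to constants, $T=\prod_{j:N_j=\infty}\max(P_j,Q_j)$. The logarithm of this product is convex in $(\log\delta,\log a)$. On the set $a\delta=x$, it is therefore largest at $a=1$ or at $\delta=1$. Hence $T\lesssim\max\{F(x),G(x)\}$, and $\min\{\rho_i^2,T/n\}\lesssim\max\{\Gamma_n,\alpha_n\}^2$.

(c) Let $i$ be the covariate. In (3.1), $G=N$. If $P_i\ge N$, then $T=F$ and the minimum is at most $\Gamma_n^2$. Otherwise $\Lambda=1$ and the minimum equals $\min\{\rho_i^2,\max(F,N)/n\}$. In all cases it is at least $\min\{\rho_i^2,N/n\}$. Thus
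$$\max\{\Gamma_n,H_n\}=\max\big\{\Gamma_n,\ \min(\eta_iN^{-\gamma},\sqrt{N/n})\big\}.$$
Moreover, $\Delta_n\le\eta_i\min\{1,\sqrt{N/n}\}$.

If $\beta_i\ge1$, then $\eta_i=1/N$ and $\Delta_n\le n^{-1/2}\le\Gamma_n$, which gives the claim. If $\beta_i<1$, the choice $\delta=\eta_i$ shows that $\Gamma_n\ge\min\{\eta_i,\sqrt{N/n}\}$. Both sides of the claim then equal $\Gamma_n$.

(d) In (3.1) we may take $a=1$ and let $i$ be the binary covariate. Write $P=\delta^{-1/\beta}$. Values $P\ge N$ give $T=F$ and contribute at most $\Gamma_n$. For $P\le N$,
$$\rho_i\asymp P^{-\beta},\qquad S\asymp\max\{P^2,N\},\qquad \Lambda\asymp P,\qquad T\asymp PN.$$
Hence $\Lambda S\gtrsim T$.

Up to constants, the second entry of (3.1) decreases in $P$ and the fourth increases. They balance at
$$P_*=\max\{(n/N)^{1/(2\beta+2)},\ (\sqrt n/N)^{1/\beta}\}\in[1,N].$$
At this point $\rho_i\sqrt{S/n}\asymp T/n\ge S/n$, so the first entry is not binding. The range $P\le N$ therefore contributes $\asymp\sqrt{NP_*/n}$, which is the stated expression. It dominates both $\Gamma_n$ and $\Delta_n\lesssim\sqrt{N/n}$. ∎
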